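# Efficient Learning of Sparse Polynomials via 2-adic Curriculum Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A real polynomial on $\{0,1\}^n$ is $s$-sparse if it is a linear combination of at most $s$ parities, of any degrees. Such polynomials are easy to learn from queries, but learning them from random examples contains the junta problem. Kocaoglu, Shanmugam, Dimakis and Klivans [KSDK14] showed that time $\mathrm{poly}(n,2^s)$ suffices if the nonzero coefficients are randomly perturbed.

We remove the exponential dependence on $s$. For every support, a polynomial with perturbed coefficients can be recovered from random examples in time $\mathrm{poly}(n,s)$, given labels accurate to polynomially many bits. The perturbation may be exponentially small. Following the curriculum extraction idea of Gupta and Karmalkar [GK25], we view the label as a random projection of a hidden layer of parities. From it we extract a sequence of problems of degree $1,2,\dots,O(\log s)$ modulo a power of two, each of which is linear once the previous one is solved. We also learn *every* $s$-sparse real polynomial in time $n^{O(\log s)}$. An exponent of $o(\log s)$ would give an $n^{o(k)}$ algorithm for $k$-juntas.

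## 1 Introduction

For $\gamma\in\{0,1\}^n$, let $\chi_\gamma(x)=(-1)^{\langle\gamma,x\rangle}$. A basic task in learning theory is to recover

$$f(x)=\sum_{\gamma\in\Gamma}a_\gamma\chi_\gamma(x),\qquad |\Gamma|\le s,$$

from its values, when the support $\Gamma$ and the real coefficients $a_\gamma$ are unknown. A learner who chooses the inputs can do this in polynomial time [GL89, KM93]. A learner who sees only uniformly random inputs needs just polynomially many of them [NS12, SK12], but no efficient algorithm is known. Statistical query algorithms fail for a single parity [Kea98]. Gaussian elimination learns one parity, but does not apply to a sum. Moreover, every function of $k$ coordinates is $2^k$-sparse, and the known algorithms for such juntas take time $n^{\Omega(k)}$ [MOS04, Val15].

Kocaoglu et al. [KSDK14] avoid the junta barrier through smoothed analysis. They leave $\Gamma$ arbitrary, perturb each $a_\gamma$ at random, and recover $f$ in time $\mathrm{poly}(n,2^s)$. Their algorithm collects examples on which all $s$ parities repeat one sign pattern, and such examples can be as rare as $2^{-s}$. The running time is therefore polynomial only for $s=O(\log n)$. This leaves open whether smoothed sparse polynomials with arbitrary support can be learned in time polynomial in both $n$ and $s$. We show that they can.

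**Curriculum Extraction.** Our starting point comes from knowledge distillation. Gupta and Karmalkar [GK25] consider a teacher network that computes a sparse parity. Its output hides the support from a student, but a *random projection of its hidden layer* reveals it, because anticoncentration keeps the hidden units from cancelling. The student learns the support from this projection and then fits the top layer.

A smoothed sparse polynomial is already a random projection of a hidden layer, namely $(\chi_\gamma)_{\gamma\in\Gamma}$. Anticoncentration lets us recover the span of this layer on the sample. Over the reals, the span may contain no low-degree function, so it offers nothing easy to learn first. Modulo $2^{r+1}$, however, each parity in the span brings the sequence

$$2^r\chi_\gamma,\quad 2^{r-1}\chi_\gamma,\quad\dots,\quad\chi_\gamma,$$

whose terms have degrees at most $0,1,\dots,r$. This is our curriculum. We follow it for all the hidden parities at once, and $r\approx\log_2 s$ stages are enough to tell them apart.

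### 1.1 Our Results

**Perturbed Coefficients.** The formal version of our main result is Theorem 4.3.

**Theorem 1.1 (Main, Informal).** *Let $\Gamma$ be any set of at most $s$ parities, and perturb arbitrary coefficients on $\Gamma$ by independent noise of width $\sigma$. With probability $99\%$, the support and coefficients can be recovered from $\tilde O(ns^2)$ uniformly random examples in time $\mathrm{poly}(n,s,\log(1/\sigma))$. Recovering the support requires labels accurate to $\tilde O(s^2)+\log_2(1/\sigma)$ bits.*

No assumption is made about the degrees of the parities or the linear relations among them. The running time stays polynomial under any unknown input distribution in which each bit, given the previous ones, takes each value with at least constant probability.

**Worst-Case Coefficients.** The same arithmetic gives a quasi-polynomial algorithm with no perturbation. The formal version is Theorem 5.1.

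**Theorem 1.2 (Worst Case, Informal).** *Every $s$-sparse polynomial with real coefficients can be learned from uniformly random examples, with labels accurate to $\mathrm{poly}(s)$ bits, in time $n^{O(\log s)}$.*

Both theorems concern essentially noiseless labels. We do not obtain tolerance to inverse-polynomial noise; see Section 4.3.

## 2 Related Work

**Sparse Polynomials.** Compressed sensing recovers $f$ from polynomially many random examples [NS12, SK12], using a convex program with one variable for each candidate parity. To our knowledge, the $\mathrm{poly}(n,2^s)$ bound of [KSDK14] is the best previous one for perturbed coefficients and arbitrary support. Their algorithm also covers positive coefficients and linearly independent parities without any perturbation, which Theorem 1.1 does not. Kalai, Samorodnitsky and Teng [KST09] perturb a product input distribution instead, which exposes Fourier coefficients of logarithmic degree.

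In the worst case, a *Boolean-valued* $s$-sparse function has degree $O(\log s)$ over $\mathbb F_2$ [BC99], so Gaussian elimination learns it in time $n^{O(\log s)}$. For a real-valued function, the same argument applied to level sets gives only $n^{O(s)}$. We know of no better previous bound for general real coefficients.

**Lattice Methods.** Recovering hidden binary vectors from their weighted sums is the hidden subset sum problem. Our first step is the orthogonal lattice step of Nguyen and Stern [NS99], analyzed by a union bound as in [Fri86], and we claim no novelty for it. Lattice reduction has also been used for other noiseless learning problems [GZ18, SZB21].

The algorithms of [NS99, CG20] then search the recovered span for the binary vectors, assuming that their entries are independent. In our setting this means that $\Gamma$ is linearly independent over $\mathbb F_2$. In general, the span can contain many other sign vectors: if $\Gamma$ is a subspace of size $s$, it contains $2^s$ of them. Our main contribution is an algorithm that finds the parities in an *arbitrary* low-dimensional space of functions (Theorem D.1).

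**Curricula and Smoothed Networks.** Panigrahi et al. [PLM+24] identify a curriculum in the checkpoints of a teacher, and [GK25] extract one from the final teacher by random projection. Learning one degree at a time is also the idea behind the staircase property [ABB+21]. Our notion of degree modulo a power of two is related to nonclassical polynomials [TZ12]. We use the granularity argument of [GOS+11] and a prefix search in the style of [KM93]. For ReLU networks with Gaussian inputs, perturbing the parameters is known to help at depth two [ATV21] and, under a cryptographic assumption, not at depth three [DSV23].

## 3 2-adic Curriculum Extraction

Fix an upper bound $s\ge1$ on the sparsity, and set

$$r=\lceil\log_2(s+1)\rceil,\qquad q=2^{r+1}.$$

Then $s+1\le 2^r\le 2s$. Write $\mathbb Z_q=\mathbb Z/q\mathbb Z$. Let $x_{\le i}\in\{0,1\}^n$ be $x$ with all coordinates after the $i$-th set to zero, and let $x_{<i}=x_{\le i-1}$. For an additive group $M$ of functions $\{0,1\}^n\to\mathbb Z_q$, define the group

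$$\mathrm{Ext}(M)=\Big\{x\mapsto c+\sum_{i=1}^n x_i\,g_i(x_{<i})\;:\;c\in\mathbb Z_q,\ g_1,\dots,g_n\in M\Big\}.$$

A *batch* $X$ is a list of inputs, and $g|_X$ is the vector of values of $g$ on it. Let $V$ be the rational span of $\{\chi_\gamma:\gamma\in\Gamma\}$, and let $V|_X=\{g|_X:g\in V\}$.

**Definition 3.1 (2-adic Curriculum Extraction).** Given labeled batches $X_1,\dots,X_{r+1}$ of size $N$, do the following.

1. **Hidden Layer Recovery:** For each $j\le r$, use the labels to compute $V|_{X_j}$. Let $\Lambda_j=V|_{X_j}\cap\mathbb Z^N$.
2. **Degree-Wise Training:** Let $M_0$ be the constant functions. For $j=1,\dots,r$, compute generators of
$$M_j=\{g\in\mathrm{Ext}(M_{j-1})\;:\;g|_{X_j}\in\Lambda_j\bmod q\}.$$
3. **Support Recovery:** Start from $P_0=\{0\}$. For $i=1,\dots,n$, consider the candidates $\beta\in P_{i-1}\cup(P_{i-1}+e_i)$. Put $\beta$ in $P_i$ if some $g\in M_r$ satisfies $\chi_\beta(x)\equiv g(x_{\le i})\pmod q$ for all $x\in X_{r+1}$. Stop with failure if $|P_i|>s$.
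4. **Top Layer:** Solve a linear system for the coefficients of the parities in $P_n$.

## 4 Learning Smoothed Sparse Polynomials via Curriculum Extraction

### 4.1 Preliminaries

We allow the inputs to come from any Santha–Vazirani source [SV86].

**Definition 4.1 (Unpredictable Distribution).** Let $0<\rho\le 1/2$. A distribution on $\{0,1\}^n$ is *$\rho$-unpredictable* if each $x_i$ takes each of its values with probability at least $\rho$, conditionally on any values of $x_1,\dots,x_{i-1}$.

The uniform distribution is the case $\rho=1/2$.

**Problem 4.2 (Learning Sparse Polynomials).** Let $f=\sum_{\gamma\in\Gamma}a_\gamma\chi_\gamma$ with $1\le|\Gamma|\le s$. The learner receives pairs $(x,\tilde y)$. The inputs $x$ are independent draws from an unknown $\rho$-unpredictable distribution, which may depend on $f$. The labels $\tilde y$ are rational numbers with $|\tilde y-f(x)|\le\eta$, and the errors may be adversarial. The task is to recover $f$.

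The learner knows $n$, $s$, $\rho$ and the accuracy parameters in the theorems below. Running times count bit operations and are also polynomial in the bit length of the labels.

### 4.2 Theoretical Results

**Theorem 4.3 (Smoothed Sparse Polynomials Are Learnable in Polynomial Time).** *There is an absolute constant $C$ such that the following holds for all $\sigma,\epsilon,\delta\in(0,1)$. Fix any $\Gamma$ as in Problem 4.2. Suppose that the coefficients $a_\gamma$ are independent, each with density at most $1/\sigma$, and that*

$$\eta\le\epsilon\,\sigma\,\delta\,(2s)^{-Cs^2}.$$

*Run the scheme of Definition 3.1 with*

$$N=\Big\lceil\rho^{-r}\Big((ns+1)\ln q+\ln\frac{2(r+1)}{\delta}\Big)\Big\rceil.\tag{1}$$

*Then:*

1. *With probability at least $1-\delta$ over the coefficients and the inputs, it outputs $\Gamma$ exactly and every $a_\gamma$ to within $\epsilon$.*
2. *Its running time is polynomial in $n$, $(2s)^{\log_2(1/\rho)}$ and $\log(1/(\epsilon\sigma\delta))$.*

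#### 4.2.1 Proof Overview

Write $z(x)=(\chi_\gamma(x))_{\gamma\in\Gamma}$ for the hidden layer, so that $f(x)=\langle a,z(x)\rangle$. Every linear relation among the vectors $z(x)$ also holds among the labels. For worst-case $a$, cancellation can create further relations among the labels. For random $a$, anticoncentration rules out all further relations with moderately sized integer coefficients. Lattice reduction therefore finds exactly the relations of the hidden layer, and these determine $V|_X$ (Lemma C.3).

We now know $V$ at random points, in an unknown basis. If we could evaluate a basis of $V$ at points of our choice, we could find the parities one coordinate at a time. The curriculum provides this ability modulo $q$. It rests on the identity

$$\chi_\gamma(x)=1-2\sum_{i=1}^n\gamma_i\,x_i\,\chi_\gamma(x_{<i}).\tag{2}$$

To verify (2), sum the equations $\chi_\gamma(x_{\le i})-\chi_\gamma(x_{<i})=-2\gamma_ix_i\chi_\gamma(x_{<i})$ over $i$.

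Identity (2) is linear in $2\chi_\gamma$. So if a known group $M$ contains $2^{t+1}\chi_\gamma$, then $\mathrm{Ext}(M)$ contains $2^t\chi_\gamma$, even though $\gamma$ is unknown. Each application of $\mathrm{Ext}$ can multiply the number of generators by $n$, and $r$ applications would cost $n^{r}$. The hidden layer prevents this growth, since we keep only those functions whose values on a fresh batch lie in $\Lambda_j$ modulo $q$.

**Lemma 4.4 (The Curriculum Stays Small, Informal).** *With high probability, each $M_j$ has at most $s$ generators and contains $2^{r-j}\chi_\gamma$ for every $\gamma\in\Gamma$.*

The formal statement is Lemma D.2. The functions involved have degree at most $r$, so a nonzero one is nonzero on a random input with probability at least $\rho^r$. A batch of polynomial size therefore determines each of them on the *whole* cube. We need this because the next stage evaluates them at truncated inputs, which are far from the sample.

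Finally, $M_r$ contains no false parities. This would fail for a small modulus. For example, $\chi_{e_1+e_2+e_3}\equiv\chi_{e_1}+\chi_{e_2}-\chi_{e_3}\pmod 4$. For our choice of $q$, however, a group with $m\le s$ generators contains at most $m$ parities (Lemma B.5). The same bound holds after truncating to any prefix of the coordinates, which keeps the lists $P_i$ short.

### 4.3 Discussion

**The Role of the Perturbation.** Randomness in the coefficients is used only to ensure the deterministic condition of Definition C.1. Any coefficients that are linearly independent over $\mathbb Q$ satisfy this condition for some $\theta>0$. The cost then depends polynomially on $\log(1/\theta)$.

**Precision.** Some accuracy requirement is to be expected. If a constant fraction of the labels may be flipped at random, the case $s=1$ is learning parity with noise. If the perturbations are bounded by $\sigma$ and errors of size $s\sigma$ are allowed, an adversary can undo the perturbation, and the problem contains the junta problem again. We leave open whether errors of size $\sigma/\mathrm{poly}(n,s)$ can be tolerated in polynomial time.

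## 5 Worst-Case Coefficients

**Theorem 5.1 (All Sparse Polynomials Are Learnable in Quasi-Polynomial Time).** *There is an absolute constant $C$ such that the following holds for all $\epsilon\in(0,1)$. In Problem 4.2, let the $a_\gamma\in[-1,1]$ be arbitrary, and suppose that*

$$\log_2(1/\eta)\ge\log_2(1/\epsilon)+(2s)^{C\log_2(1/\rho)}.$$

*There is an algorithm that runs in time $(n/\rho)^{O(\log 2s)}\,\mathrm{poly}(\log(2/\epsilon))$. With probability $99\%$, it outputs a polynomial supported inside $\Gamma$, each of whose Fourier coefficients is within $\epsilon$ of that of $f$.*

Without a random projection we cannot recover the hidden layer, so we search over all polynomials of degree $O(\log s)$. Diophantine approximation first turns the labels into exact values of a rational polynomial supported inside $\Gamma$. The lowest $O(\log s)$ bits of those values reveal which coefficients are odd. We subtract the corresponding parities, divide by two, and repeat. The degree stays $O(\log s)$ in every round, however many bits the coefficients have.

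Taking $s=2^k$ shows that an algorithm with running time $n^{o(\log s)}$ would learn $k$-juntas in time $n^{o(k)}$.

## A Organization

Appendix B collects facts about polynomials modulo powers of two and about lattices. Appendix C recovers the span of the hidden layer from the labels. Appendix D analyzes the curriculum and proves Theorem 4.3. Appendix E proves Theorem 5.1.

## B Preliminaries

Set $H=s^s$. Every minor of order at most $s$ of a $\pm1$ matrix has absolute value at most $H$. For a batch $X$, let $Z_X$ be the matrix with rows $z(x)$, $x\in X$. Its rational column space is $V|_X$.

### B.1 Properties of Low-Degree Functions

A function $\{0,1\}^n\to\mathbb Z_{2^k}$ has *degree at most $d$* if it is given by a multilinear polynomial of degree at most $d$ over $\mathbb Z_{2^k}$. Expanding $\chi_\gamma(x)=\prod_{i:\gamma_i=1}(1-2x_i)$ shows that

$$\chi_\gamma\bmod 2^k\ \text{ has degree at most }k-1.\tag{3}$$

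**Lemma B.1 (Nonvanishing).** *If $g\not\equiv0$ has degree at most $d$ and $x$ is $\rho$-unpredictable, then $\Pr[g(x)\ne0]\ge\rho^d$.*

*Proof.* We use induction on $n$. The claim is clear if $n=0$ or $d=0$. Otherwise write $g=g_0+x_1g_1$, where $g_0,g_1$ do not involve $x_1$ and $g_1$ has degree at most $d-1$. Given $x_1$, the remaining bits are $\rho$-unpredictable.

If both restrictions $g_0$ and $g_0+g_1$ are nonzero functions, apply the induction hypothesis to each. Otherwise one restriction is zero and the other equals $\pm g_1\not\equiv0$. The nonzero one is selected with probability at least $\rho$, and it then takes a nonzero value with probability at least $\rho^{d-1}$. ∎

We say that a batch $X$ *hits* a family $\mathcal F$ of functions if $g|_X\neq0$ for every nonzero $g\in\mathcal F$.

**Corollary B.2 (Hitting).** *Let $\mathcal F$ be a fixed family of functions of degree at most $d$. A batch of at least $\rho^{-d}\ln(|\mathcal F|/\delta')$ independent $\rho$-unpredictable inputs hits $\mathcal F$ with probability at least $1-\delta'$.*

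*Proof.* By Lemma B.1 and a union bound, a batch of size $N'$ fails with probability at most $|\mathcal F|e^{-\rho^dN'}$. ∎

### B.2 Properties of Sparse Sums of Parities

For $u_1,\dots,u_t\in\mathbb F_2^n$, let $h(\gamma)=(\langle\gamma,u_l\rangle)_{l\le t}\in\mathbb F_2^t$. For $g=\sum_\gamma c_\gamma\chi_\gamma$ and $b\in\mathbb F_2^t$, orthogonality of the characters of $\mathbb F_2^t$ gives

$$\sum_{w\in\mathbb F_2^t}(-1)^{\langle b,w\rangle}\,g\Big(x+\sum_l w_lu_l\Big)=2^t\sum_{\gamma:\,h(\gamma)=b}c_\gamma\chi_\gamma(x),\tag{4}$$

where inputs are added in $\mathbb F_2^n$. If the $u_l$ are independent and uniform, any two distinct $\gamma,\gamma'$ satisfy $h(\gamma)=h(\gamma')$ with probability $2^{-t}$.

**Lemma B.3 (Granularity, after [GOS+11]).** *Let $g=\sum_{\gamma\in B}c_\gamma\chi_\gamma$ with integers $c_\gamma$ and $|B|\le2^r$. If $g\equiv0\pmod q$ everywhere, then every $c_\gamma$ is even.*

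*Proof.* Fix $\gamma\in B$ and take $t=r$. The probability that $\gamma$ collides under $h$ with another element of $B$ is at most $(2^r-1)2^{-r}<1$. Choose $u_1,\dots,u_r$ with no such collision. Then (4), with $b=h(\gamma)$ and $x=0$, gives $2^rc_\gamma\equiv0\pmod{2^{r+1}}$. ∎

**Corollary B.4 (Full Rank).** *If $X$ hits the group generated by $\{\chi_\gamma\bmod q:\gamma\in\Gamma\}$, then $Z_X$ has rank $|\Gamma|$.*

*Proof.* Otherwise $Z_Xc=0$ for an integer vector $c$ whose entries have greatest common divisor one. The function $\sum_\gamma c_\gamma\chi_\gamma\bmod q$ vanishes on $X$, and hence everywhere. By Lemma B.3 every $c_\gamma$ is even, a contradiction. ∎

**Lemma B.5 (Small Groups Contain Few Parities).** *Let $M$ be a group of functions $\{0,1\}^n\to\mathbb Z_q$ generated by $m\le s$ elements. Then $\chi_\beta\bmod q$ lies in $M$ for at most $m$ values of $\beta$.*

*Proof.* Suppose that there are $m+1$ such values. Write each of these parities as an integer combination of the generators. The resulting $m+1$ vectors in $\mathbb Z^m$ satisfy an integer relation $(c_\beta)$ with greatest common divisor one. Then $\sum_\beta c_\beta\chi_\beta\equiv0\pmod q$. Since $m+1\le2^r$, this contradicts Lemma B.3. ∎

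### B.3 Lattice Facts

**Theorem B.6 ([LLL82]).** *The following tasks take polynomial time.*

1. *Given a basis of an integer lattice of rank $d$, find a nonzero lattice vector whose Euclidean norm is at most $2^{(d-1)/2}$ times the smallest possible.*
2. *Given rationals $\alpha_1,\dots,\alpha_d$ and $\xi\in(0,1)$, find integers $p_1,\dots,p_d$ and $1\le\mu\le2^{d(d+1)/4}\xi^{-d}$ with $|\mu\alpha_l-p_l|\le\xi$ for all $l$.*

The Hermite and Smith normal forms of an integer matrix, with their transformation matrices, can be computed in polynomial time [KB79]. We use three standard consequences. In polynomial time we can:

- find a basis of the integer points of a rational subspace;
- solve a system of linear congruences, and find generators for the solutions of a homogeneous one;
- reduce a generating set of a subgroup of $\mathbb Z_q^N$ to one of minimum size, written as integer combinations of the original generators.

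We also use the fact that a subgroup of an abelian group with $m$ generators has at most $m$ generators.

## C Hidden Layer Recovery

Set $R=3(s+1)2^sH$ and $L=(s+1)R$. Note that $L=(2s)^{O(s)}$.

**Definition C.1 (Generic Coefficients).** The vector $a\in\mathbb R^\Gamma$ is *$\theta$-generic* if $|\langle a,v\rangle|>\theta$ for every nonzero $v\in\mathbb Z^\Gamma$ with $\|v\|_\infty\le L$.

**Lemma C.2 (A Random Projection Does Not Cancel).** *If the $a_\gamma$ are independent with densities at most $1/\sigma$, then with probability at least $1-\delta/2$ the vector $a$ is $\theta$-generic for*

$$\theta=\frac{\sigma\delta}{4(2L+1)^s}.$$

*Proof.* Fix $v\ne0$ and choose $\gamma$ with $|v_\gamma|\ge1$. Given the other coefficients, the event $|\langle a,v\rangle|\le\theta$ confines $a_\gamma$ to an interval of length at most $2\theta$. Its probability is therefore at most $2\theta/\sigma$. There are at most $(2L+1)^s$ vectors $v$. ∎

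**Lemma C.3 (The Labels Determine the Span).** *Let $a$ be $\theta$-generic, let $Q=\lceil3L/\theta\rceil$, and suppose that $\eta\le1/Q$. For every batch $X$, a basis of $V|_X$ can be computed from the labels in time polynomial in $|X|$, $s$ and $\log Q$.*

*Proof.* Let $z_l$ be the $l$-th row of $Z_X$, and let $Y_l$ be an integer nearest to $Q\tilde y_l$. Then $|Y_l-Q\langle a,z_l\rangle|\le2$.

We go through the examples in order. We maintain a set $B$ of indices whose rows form a basis for the rows seen so far, so $|B|\le s$. For a new index $j$, let $J=B\cup\{j\}$ and apply Theorem B.6(1) to the lattice

$$\Big\{\Big(c,\ \sum_{l\in J}c_lY_l\Big):c\in\mathbb Z^J\Big\}.$$

*A dependency gives a short vector.* Suppose that $z_j$ is in the span of the rows in $B$. Cramer's rule gives a nonzero integer vector $c$ with $\sum_l c_lz_l=0$ and $\|c\|_\infty\le H$. Its lattice vector has norm at most $\|c\|_2+2\|c\|_1\le3(s+1)H$. The vector returned therefore has norm at most $R$.

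*A short vector gives a dependency.* Suppose that a nonzero lattice vector has norm at most $R$. Then $c\neq0$ and $\|c\|_1\le L$. The integer vector $v=\sum_lc_lz_l$ satisfies $\|v\|_\infty\le L$ and

$$Q\,|\langle a,v\rangle|\le\Big|\sum_lc_lY_l\Big|+2\|c\|_1\le R+2L\le3L.$$

Thus $|\langle a,v\rangle|\le\theta$, and genericity forces $v=0$. Since the rows in $B$ are independent, $c_j\ne0$.

So if the returned vector has norm at most $R$, it expresses $z_j$ as a known rational combination of the rows in $B$. Otherwise $z_j$ is independent of them, and we add $j$ to $B$.

At the end we know a rational matrix $A$ with $Z_X=AZ_B$, where $Z_B$ consists of the rows in $B$. Since $Z_B$ has full row rank, $A$ and $Z_X$ have the same column space. The $|B|$ columns of $A$ are a basis of it. ∎

## D Learning from the Curriculum

Steps 2 and 3 of the scheme do not require $V$ to be spanned by parities, so we analyze them in general.

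**Theorem D.1 (Finding the Parities in a Subspace).** *Let $V$ be any rational vector space of functions $\{0,1\}^n\to\mathbb Q$, of dimension $1\le m\le s$. Let $X_1,\dots,X_{r+1}$ be independent batches of $N$ independent $\rho$-unpredictable inputs, with $N$ as in (1). Given bases of the spaces $V|_{X_j}$, Steps 2 and 3 of Definition 3.1 can be carried out in polynomial time. With probability at least $1-\delta/2$, the list $P_n$ has at most $m$ elements and contains every $\gamma$ with $\chi_\gamma\in V$.*

We prove this in Sections D.1 and D.2. Integer-valued functions are read modulo $q$ when we ask whether they belong to one of our groups.

### D.1 Analysis of Degree-Wise Training

The group $M_j$ is determined by $V$ and $X_1,\dots,X_j$. For $1\le j\le r$, let $\mathcal E_j$ be the event that $X_j$ hits $\mathrm{Ext}(M_{j-1})$.

**Lemma D.2 (The Curriculum Stays Small).** *In the setting of Theorem D.1:*

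1. *For $0\le j\le r$, every function in $M_j$ has degree at most $j$. For $j\ge1$, so does every function in $\mathrm{Ext}(M_{j-1})$.*
2. *For $0\le j\le r$, if $\chi_\gamma\in V$ then $2^{r-j}\chi_\gamma\in M_j$.*
3. *On $\mathcal E_j$, the group $M_j$ has at most $m$ generators.*
4. *Given $\mathcal E_1,\dots,\mathcal E_{j-1}$, the event $\mathcal E_j$ fails with probability at most $\delta/(2(r+1))$.*

*Proof.*

1. Constants have degree zero. If $g$ has degree at most $j-1$, then $x_i\,g(x_{<i})$ has degree at most $j$. The claim follows by induction.

2. For $j=0$, the function $2^r\chi_\gamma$ is the constant $2^r$ modulo $2^{r+1}$. For $j\ge1$, multiplying (2) by $2^{r-j}$ gives
$$2^{r-j}\chi_\gamma(x)=2^{r-j}-\sum_{i=1}^n\gamma_i\,x_i\cdot 2^{r-(j-1)}\chi_\gamma(x_{<i}).$$
By induction, this function lies in $\mathrm{Ext}(M_{j-1})$. Its values on $X_j$, as integers, form a vector in $V|_{X_j}\cap\mathbb Z^N=\Lambda_j$. Hence it lies in $M_j$.

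3. On $\mathcal E_j$, the homomorphism $g\mapsto g|_{X_j}$ is injective on $\mathrm{Ext}(M_{j-1})$. It therefore embeds $M_j$ in $\Lambda_j\bmod q$. The lattice $\Lambda_j$ has rank at most $m$, so this group and all its subgroups have at most $m$ generators.

4. Fix $X_1,\dots,X_{j-1}$ satisfying the earlier events. Then $M_{j-1}$ has at most $s$ generators $g_l$; for $j=1$ it has one. The group $\mathrm{Ext}(M_{j-1})$ is generated by $1$ and the functions $x_i\,g_l(x_{<i})$, so it has at most $q^{ns+1}$ elements. They have degree at most $r$, and $X_j$ is independent of them. Apply Corollary B.2 and (1). ∎

**Lemma D.3 (Computing the Curriculum).** *There is a polynomial-time procedure that, on $\mathcal E_1\cap\dots\cap\mathcal E_r$, outputs at most $m$ generators for each $M_j$. Each generator can be evaluated at any input in polynomial time.*

*Proof.* We store a generator $g$ of $M_j$ by its coefficients $u$ in an expression

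$$g(x)=u_0+\sum_{i=1}^n\sum_l u_{il}\,x_i\,g_l(x_{<i}),$$

where the $g_l$ are the stored generators of $M_{j-1}$. For every $0\le p\le n$,

$$g(x_{\le p})=u_0+\sum_{i\le p}\sum_lu_{il}\,x_i\,g_l(x_{\le i-1}).$$

We can thus tabulate all generators at all $n+1$ truncations of $x$, one level at a time, using $O(rns^2)$ operations in $\mathbb Z_q$.

To compute level $j$, let the columns of $E$ be the values on $X_j$ of the at most $ns+1$ generators of $\mathrm{Ext}(M_{j-1})$. Let the columns of $A$ be a basis of $\Lambda_j$. Find generators for the solutions $(u,w)$ of $Eu\equiv Aw\pmod q$. The corresponding vectors $Eu$ generate $\{g|_{X_j}:g\in M_j\}$, which is a subgroup of $\Lambda_j\bmod q$.

Reduce them to at most $m$ generators, and take the same integer combinations of the vectors $u$. On $\mathcal E_j$, restriction to $X_j$ is injective, so the resulting functions generate $M_j$. All of these steps take polynomial time by Section B.3. ∎

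### D.2 Analysis of Support Recovery

*Proof of Theorem D.1.* Fix $X_1,\dots,X_r$ satisfying $\mathcal E_1,\dots,\mathcal E_r$. For $1\le i\le n$, define

$$M^{(i)}=\{x\mapsto g(x_{\le i}):g\in M_r\},\qquad P_i^*=\{\beta:\ \beta=\beta_{\le i},\ \chi_\beta\in M^{(i)}\}.$$

The group $M^{(i)}$ is a homomorphic image of $M_r$, so it has at most $m$ generators. Lemma B.5 gives $|P_i^*|\le m$.

Let $\mathcal F$ consist of all differences $\chi_\beta-g$ with $1\le i\le n$, $\beta=\beta_{\le i}$ and $g\in M^{(i)}$. By (3) and Lemma D.2(1), these have degree at most $r$. Since $q\ge4$,

$$|\mathcal F|\le2^{n+1}q^s\le q^{ns+1}.$$

By Corollary B.2, the batch $X_{r+1}$ hits $\mathcal F$ except with probability $\delta/(2(r+1))$. Suppose that it does. Then a candidate passes the $i$-th test exactly when it belongs to $P_i^*$. In particular $|P_i|\le m$, and the search does not stop with failure.

Now let $\chi_\gamma\in V$. By Lemma D.2(2), $\chi_\gamma\in M_r$. Since $\chi_\gamma(x_{\le i})=\chi_{\gamma_{\le i}}(x)$, we have $\gamma_{\le i}\in P_i^*$ for every $i$. By induction on $i$, the prefix $\gamma_{\le i}$ is a candidate at step $i$ and enters $P_i$. Hence $\gamma\in P_n$.

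The search performs at most $2sn$ tests, each of which is a system of linear congruences. The $r+1$ failure probabilities sum to at most $\delta/2$. ∎

### D.3 Sample Complexity and Running Time

*Proof of Theorem 4.3.* By Lemma C.2, the vector $a$ is $\theta$-generic except with probability $\delta/2$, where $\theta\ge\sigma\delta(2s)^{-O(s^2)}$. Fix such an $a$. For a large enough constant $C$, the assumption on $\eta$ gives $\eta\le1/Q$ and $\eta\le\epsilon/(sH)$. By Lemma C.3, Step 1 computes the true spaces $V|_{X_j}$, whatever the label errors are.

Apply Theorem D.1 with $m=|\Gamma|$. Except with probability $\delta/2$, the events in its proof hold. In that case $P_n\supseteq\Gamma$ and $|P_n|\le|\Gamma|$, so $P_n=\Gamma$.

On the same events, $X_r$ hits $\mathrm{Ext}(M_{r-1})$, which contains $\chi_\gamma$ for every $\gamma\in\Gamma$. By Corollary B.4, the matrix $Z_{X_r}$ has rank $m$. This matrix is now known. Choose an invertible $m\times m$ submatrix $Z_B$ and output $\hat a=Z_B^{-1}\tilde y_B$. The entries of $Z_B^{-1}$ are at most $H$ in absolute value, so

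$$\|\hat a-a\|_\infty\le sH\eta\le\epsilon.$$

The scheme uses $(r+1)N$ examples, and $\rho^{-r}\le(2s)^{\log_2(1/\rho)}$. For $\rho=1/2$ and constant $\delta$, this is $O(ns^2\log^2(2s))$ examples. Every step takes time polynomial in $n$, $s$, $N$, $\log Q$ and the bit length of the labels. ∎

## E Learning with Worst-Case Coefficients

We prove Theorem 5.1. Set $t=\lceil\log_2(200s^2)\rceil$ and $K=t+2$. Draw labeled batches $X$ and $X'$ of sizes

$$N_0=\lceil\rho^{-r}(s\ln q+6)\rceil,\qquad N_1=\lceil\rho^{-K}(K(n+1)^K+6)\rceil,$$

and draw independent uniform vectors $u_1,\dots,u_t\in\mathbb F_2^n$. Consider three events:

- (a) $Z_X$ has rank $|\Gamma|$.
- (b) $X'$ hits the family of all functions to $\mathbb Z_{2^K}$ of degree at most $K-1$.
- (c) The map $h$ of Section B.2 is injective on $\Gamma$.

Event (a) fails with probability at most $e^{-6}$, by (3) and Corollaries B.2 and B.4. Event (b) fails with probability at most $e^{-6}$ by Corollary B.2, since the family has at most $2^{K(n+1)^K}$ members. Event (c) fails with probability at most $\binom s2 2^{-t}\le1/400$. All three therefore hold with probability at least $99\%$, and we assume them from now on.

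### E.1 From Real to Rational Coefficients

Let $W=\lceil1/\epsilon\rceil$ and $\xi=1/(8s^2H^3)$. Apply Theorem B.6(2) to the numbers $W\tilde y_l$ from the batch $X$. This gives integers $p_l$ and $\mu$. Put $\lambda=\mu W$. Then

$$\log_2\lambda\le\log_2W+N_0^2+N_0\log_2(1/\xi),\qquad N_0\le(2s)^{O(\log_2(1/\rho))}.$$

For a large enough constant $C$, the assumption on $\eta$ therefore gives $\lambda\eta\le\xi$.

**Lemma E.1 (Exact Rational Labels).** *There are an integer $1\le\Delta\le H$ and a polynomial $g=\sum_{\gamma\in\Gamma}c_\gamma\chi_\gamma$ with $\Delta c_\gamma\in\mathbb Z$ and $|c_\gamma-\lambda a_\gamma|\le1$ for all $\gamma$. From any labeled example $(x,\tilde y)$, the value $g(x)$ can be computed exactly in polynomial time.*

*Proof.* By (a), $Z_X$ has an invertible $|\Gamma|\times|\Gamma|$ submatrix $Z_B$. The algorithm does not need to know it. Put $\Delta=|\det Z_B|$ and $c=Z_B^{-1}p_B$. Then $\Delta c$ is an integer vector.

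Each entry of $p_B-\lambda Z_Ba$ is at most $\xi+\lambda\eta\le2\xi$ in absolute value. Hence $\|c-\lambda a\|_\infty\le2sH\xi\le1$. For any labeled example,

$$|g(x)-\lambda\tilde y|\le2s^2H\xi+\xi\le\frac{3}{8H^2}<\frac1{2H^2}.$$

The number $g(x)$ has denominator at most $H$, and distinct rationals with such denominators differ by at least $1/H^2$. So $g(x)$ is the only one this close to $\lambda\tilde y$, and the continued fraction expansion of $\lambda\tilde y$ finds it. ∎

### E.2 Reading the Coefficients One Bit at a Time

Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator. Its elements can be reduced modulo any power of two. We call an element *odd* if it is $1$ modulo $2$.

**Lemma E.2 (Finding the Odd Coefficients).** *Let $G=\sum_{\gamma\in\Gamma}d_\gamma\chi_\gamma$ with $d_\gamma\in\mathbb Z_{(2)}$. From $G|_{X'}\bmod 2^K$, the set $\{\gamma:d_\gamma\text{ is odd}\}$ can be computed in time $(n/\rho)^{O(K)}$.*

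*Proof.* By (3), $G\bmod2^K$ has degree at most $K-1$. Solve a system of linear congruences to find a polynomial of that degree which agrees with it on $X'$. By (b), the two agree everywhere. We can now evaluate $G\bmod 2^K$ at any input.

For each $b\in\mathbb F_2^t$ and each $x\in\{0,e_1,\dots,e_n\}$, evaluate the left side of (4) for $G$ modulo $2^{t+2}$, and divide by $2^t$. By (c), the result is $d_\gamma\chi_\gamma(x)\bmod4$ if $b=h(\gamma)$ for some $\gamma\in\Gamma$, and it is zero otherwise.

The result at $x=0$ is odd exactly when $b=h(\gamma)$ with $d_\gamma$ odd. In that case $d_\gamma\not\equiv-d_\gamma\pmod4$. So $\gamma_i=0$ exactly when the results at $e_i$ and at $0$ agree, and this determines $\gamma$. ∎

*Proof of Theorem 5.1.* Let $e=\lceil\log_2H\rceil$ and $G_0=2^eg$. Since $\Delta\le H$, the coefficients of $G_0$ lie in $\mathbb Z_{(2)}$. By Lemma E.1, we know $G_0|_{X'}$ exactly.

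Set $T=e+\lceil\log_2(H(\lambda+1))\rceil$. For $l=0,\dots,T$, use Lemma E.2 to find the set $O_l$ of parities with odd coefficient in $G_l$, and put

$$G_{l+1}=\frac12\Big(G_l-\sum_{\gamma\in O_l}\chi_\gamma\Big).$$

Each $G_{l+1}$ has coefficients in $\mathbb Z_{(2)}$, has support inside that of $g$, and has known values on $X'$.

Suppose that $c_\gamma\ne0$. Then $\Delta c_\gamma$ is a nonzero integer of absolute value at most $H(\lambda+1)$. The exponent of $2$ in $2^ec_\gamma$ is therefore at most $T$. This coefficient is halved in every round until it first becomes odd, so $\gamma\in O_l$ for some $l\le T$. It follows that $\bigcup_lO_l$ is exactly the support of $g$.

By (a), the values $g|_X$ now determine $c$ through a linear system. We output $g/\lambda$, whose coefficients satisfy

$$|c_\gamma/\lambda-a_\gamma|\le1/\lambda\le\epsilon.$$

The number of rounds and the bit lengths of all computed numbers are polynomial in $N_0$, $s$, $\log(2/\epsilon)$ and the bit length of the labels. Since $K=O(\log2s)$, the total running time is $(n/\rho)^{O(\log2s)}\,\mathrm{poly}(\log(2/\epsilon))$. ∎
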